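# Limits of Memoryless Backward Scenario Reduction in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Backward reduction shrinks a discrete probability distribution by repeatedly deleting one scenario and passing its probability to a nearest remaining one. We study all deterministic rules of this kind that are *memoryless*: each step is chosen from the current reduced measure alone, without knowledge of the deleted scenarios or of the target size. For metric costs and up to $N$ scenarios, the best worst-case approximation ratio of such a rule is $\exp(\Theta(\sqrt{\ln N}))$. The lower bound is independent of running time and holds already in Euclidean spaces of dimension $O(\ln N)$. The matching rule works in every metric space, but is not claimed to be efficient. Consequently, no such rule attains the logarithmic guarantee of the simultaneous backward reduction algorithm of Heitsch and Römisch. The result follows from an asymptotically sharp trade-off. If every step must be within a factor $\gamma$ of the cheapest one, the best ratio for general metrics grows like a power of $N$ with exponent $(\ln 3+o(1))/\ln\gamma$ as $\gamma\to\infty$.

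## 1 Introduction

Consider a stochastic program
$$\min\Big\{\int_\Omega f_0(\omega,x)\,P(d\omega):x\in X\Big\}$$
whose integrands $f_0(\cdot,x)$ have a common Lipschitz constant with respect to a metric $c$ on $\Omega$. Usually $\Omega\subset\mathbb R^s$ and $c$ is induced by a norm. If $P$ is replaced by another measure $Q$, the optimal value changes by at most this constant times the Kantorovich distance $\hat\mu_c(P,Q)$.

Let $P$ have $N$ scenarios. For a finite nonempty set $O\subset\Omega$ put
$$D(P,O):=\int_\Omega c(\omega,O)\,P(d\omega),\qquad c(\omega,O):=\min_{o\in O}c(\omega,o).$$
Dupačová, Gröwe-Kuska and Römisch [4] showed that, for $O\subset\operatorname{supp}P$, this is the least Kantorovich distance from $P$ to a measure carried by $O$. It is attained by the *optimal redistribution rule*, which sends the probability of each deleted scenario to a nearest preserved one. Optimal reduction to $n$ scenarios is therefore the weighted $n$-median problem
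$$D_n^{\min}(P):=\min\{D(P,O):O\subset\operatorname{supp}P,\ \#O=n\}.\tag{1}$$

Problem (1) is easy for $n=N-1$. Solving this case, redistributing and starting afresh gives the conceptual *backward reduction* method described by Heitsch and Römisch [8]. Their *simultaneous backward reduction* modifies it by including all previously deleted scenarios in every step. They found the modification more accurate in most of their tests, at the price of longer running times.

In the present paper we ask whether the same accuracy can be reached without such a memory, by choosing the next scenario more cleverly. We allow any deterministic rule that sees only the current measure, deletes one scenario and redistributes optimally. Such rules have a natural consistency property: reducing to $m$ scenarios, and later reducing the result to $n$, is the same as reducing to $n$ at once.

Several particular algorithms have been analysed before. Simultaneous backward reduction is the reverse greedy algorithm for the median problem. Chrobak, Kenyon and Young [2] proved that its approximation ratio is at most $2(1+\ln N)$ and can be of order $\ln N/\ln\ln N$; see [3, Lemma 4.2] for the upper bound with weights. Forward selection has unbounded ratio [11]. Ward's method, a memoryless merging rule for squared distances, can lose a factor exponential in the dimension [6]. On the other hand, nested reductions with constant ratio exist when the whole initial measure may be used [10, 1]. We are not aware of earlier bounds for the class of all memoryless rules.

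In Section 2 we call a step *$\gamma$-greedy* if it costs at most $\gamma$ times the cheapest available step. For each $\gamma\ge100$ we construct a memoryless $\gamma$-greedy rule with ratio $O(\gamma^3\ln\gamma)\,N^{a(\gamma)}$, where $a(\gamma)\sim\ln3/\ln\gamma$. Geometrically growing budgets are a familiar tool for incremental medians [1], and a constant loss per round of re-clustering appears in [7]. The difficulty here is that the rule can remember neither a budget nor a plan.

In Section 3 we construct test trees on which *every* sequence of $\gamma$-greedy steps has a polynomially large ratio. For the maximum norm in dimension $N$, the exponent is again asymptotic to $\ln3/\ln\gamma$. The idea of driving probability up a weighted tree, away from an auxiliary centre, is taken from [2]. We combine it with product probabilities and geometrically growing edges.

In Section 4 we deduce that, for large $N$, the best ratio of a memoryless rule for general metrics lies between
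$$\exp\big(1.04\sqrt{\ln N}\big)\quad\text{and}\quad\exp\big(3.64\sqrt{\ln N}\big).$$
We also compare this with simultaneous backward reduction and discuss the assumptions.

## 2 Memoryless Backward Reduction

Let $(\Omega,c)$ be a metric space. All measures are probability measures with finite support. From now on $x$ and $y$ denote scenarios. For a measure $Q$ with $m(Q)$ scenarios and probabilities $q_x$, put
$$\nu_x:=\min_{y\in\operatorname{supp}Q\setminus\{x\}}c(x,y),\qquad z_x:=q_x\nu_x,\qquad \lambda(Q):=\min_x z_x .$$
These numbers are infinite if $m(Q)=1$. Otherwise $\lambda(Q)=D^{\min}_{m(Q)-1}(Q)$.

A *step* deletes a scenario $x$ and adds $q_x$ to the probability of a scenario $y$ with $c(x,y)=\nu_x$. Its *cost* is $z_x$. It is *$\gamma$-greedy* if $z_x\le\gamma\lambda(Q)$.

Successive steps lead from $P=P_N$ to measures $P_{N-1},\dots,P_1$. If $T_n$ is the total cost of the steps leading to $P_n$, then
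$$D_n^{\min}(P)\le D(P,\operatorname{supp}P_n)\le\hat\mu_c(P,P_n)\le T_n.\tag{2}$$
The second quantity is the error after a final optimal redistribution of $P$, as used in [8].

A *memoryless rule* $\Phi$ assigns a step to each measure with at least two scenarios. No computability assumption is made. Its *ratio* is
$$R_N(\Phi):=\sup\Big\{\frac{D(P,\operatorname{supp}P_n)}{D_n^{\min}(P)}:\ 1\le n<m(P)\le N\Big\},\tag{3}$$
where $P_n$ is generated from $P$ by $\Phi$. Our upper bounds are proved for $T_n$. By (2), all results therefore hold with or without the final redistribution.

We begin with some properties of arbitrary steps. Given $O$, call $x$ *redundant* if $\nu_x\le2c(x,O)$.

**Lemma 2.1** *Let $O\subset\Omega$ be finite and nonempty.*

(a) *A step does not decrease $z_x$ for any preserved $x$. In particular, it does not decrease $\lambda$.*

(b) *A step changes $D(\cdot,O)$ by at most its cost.*

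(c) *At least $m(Q)-\#O$ scenarios of $Q$ are redundant. If $\#O\le n<m(Q)$, then*
$$(m(Q)-n)\,\lambda(Q)\le2D(Q,O).\tag{4}$$

(d) *If more than $3t$ scenarios of $Q$ satisfy $z_x<L$, then $\lambda(Q')<2L$ for every $Q'$ obtained from $Q$ by at most $t$ steps.*

**Proof:** Part (a) holds since neither $q_x$ nor $\nu_x$ decreases. Part (b) holds since $c(\cdot,O)$ is 1-Lipschitz.

For (c), group the scenarios according to a nearest point of $O$. In each group let $x'$ be closest to that point. Every other member $x$ satisfies $\nu_x\le c(x,x')\le2c(x,O)$. Summing $z_x\le2q_xc(x,O)$ over the redundant scenarios gives (4).

For (d), list the scenarios with $z_x<L$ and fix a nearest neighbour $y(x)$ of each in $Q$. Remove from the list those that are deleted or receive probability on the way to $Q'$. This removes at most $2t$ scenarios. Next, for each deleted $y$, consider the remaining $x$ with $y(x)=y$ and, if there are any, remove one that is closest to $y$. This removes at most $t$ more.

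Some $x$ is left, and its probability is unchanged. If $y(x)$ is present in $Q'$, then $\nu_x$ is unchanged too. Otherwise $Q'$ contains some $x'\ne x$ with $c(x',y(x))\le c(x,y(x))$, so $\nu_x$ has at most doubled. □

Next we describe the new rule. Fix $\gamma\ge100$ and set
$$\eta:=\frac1{\ln\gamma},\qquad C:=\eta\gamma,\qquad A:=3(1+2\eta)^2,\qquad \Gamma:=\frac{2\gamma}{\eta}.\tag{5}$$
Then $C>A>3$.

For $j\in\mathbb Z$, a measure $Q$ is in *phase $j$* if $C^{j-1}\le\lambda(Q)<C^j$. In this phase a scenario is *light* if
$$z_x<L_j:=C^j/\eta=\gamma C^{j-1},$$
and *heavy* otherwise. Let $M(Q)\ge1$ be the number of light scenarios. Deleting a light scenario is a $\gamma$-greedy step.

A *completion* of $Q$ is a sequence of steps that deletes only light scenarios and ends at the first measure $\bar Q$ with $\lambda(\bar Q)\ge C^j$. Taking cheapest steps always gives a completion. By Lemma 2.1(a), heavy scenarios stay heavy during the phase. Hence $M$ decreases along a completion, and
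$$\text{every completion of }Q\text{ has total cost at most }L_jM(Q).\tag{6}$$

The rule takes its budget from the fixed grid
$$B_{j,i}:=A^j\Gamma^i\qquad(i,j\in\mathbb Z).$$

**Algorithm 2.2 (budgeted backward reduction)**

*Step 1:* Determine the phase $j$ of the current measure $Q$.

*Step 2:* Let $i(Q)$ be the largest integer $i$ with $\eta B_{j,i}\le L_jM(Q)$.

*Step 3:* Consider all pairs consisting of a completion of $Q$, with end $\bar Q$, and a finite nonempty set $O\subset\Omega$ such that $D(\bar Q,O)\le B_{j,i(Q)}$. Select a pair with minimal $\#O$.

*Step 4:* Carry out the first deletion of the selected completion.

Pairs as in Step 3 exist, since $O=\operatorname{supp}\bar Q$ is allowed. Ties are broken in a fixed way depending only on $Q$. Thus Algorithm 2.2 is a memoryless rule, and all its steps are $\gamma$-greedy. Step 3 may require exhaustive search; the purpose of the algorithm is to show which accuracy is attainable.

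Call $Q$ *$(n,B)$-feasible* if there are a completion with end $\bar Q$ and a set $O$ with $\#O\le n$ and $D(\bar Q,O)\le B$. The next lemma shows that a whole phase can be passed with a loss factor of little more than 3, however many steps it contains.

**Lemma 2.3** *Let $Q$ be in phase $j$, and let $D(Q,O)\le U$ with $\#O\le n$. Then $Q$ is $(n,3(1+2\eta)U)$-feasible.*

**Proof:** Put $d_x:=c(x,O)$ and, for the current measure,
$$W:=3\sum_{x\text{ light}}q_xd_x+\sum_{x\text{ heavy}}q_xd_x .$$
Initially $W\le3U$. As long as the measure is in phase $j$ and has a light redundant scenario, delete one, say $x$, for which $d_x$ is largest. Let $y$ receive its probability. There are three cases, according to the status of $y$ before the step.

- If $y$ is heavy, then $d_y\le d_x+\nu_x\le3d_x$.
- If $y$ is light and redundant, then $d_y\le d_x$ by the choice of $x$.
- If $y$ is light and not redundant, then $2d_y<\nu_y\le c(x,y)=\nu_x\le2d_x$.

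In no case does the transfer increase $W$. Neither does a change of status from light to heavy. So the procedure stops at a measure $Q^*$ with $D(Q^*,O)\le W\le3U$.

If the phase is over, we are done. Otherwise all redundant scenarios of $Q^*$ are heavy, and each satisfies $2q_xd_x\ge z_x\ge L_j$. Lemma 2.1(c) gives
$$(m(Q^*)-n)L_j\le6U.$$
Finish the phase by cheapest steps. Each costs less than $C^j=\eta L_j$. If the final measure $\bar Q$ has at most $n$ scenarios, its support serves as the required set. If not, fewer than $m(Q^*)-n$ further steps were made. Lemma 2.1(b) then yields $D(\bar Q,O)\le3U+6\eta U$. □

This completion depends on $O$ and $n$, which the rule does not know. We now show that Algorithm 2.2 does almost as well. Put
$$U_{j,i}:=\frac{B_{j,i}}{3(1+2\eta)},\qquad\text{so that}\qquad U_{j+1,i}=(1+2\eta)B_{j,i}.$$

**Lemma 2.4** *Let $Q$ be in phase $j$ with $M(Q)\le3(m(Q)-n)$, and let $D(Q,O)\le U_{j,i}$ with $\#O\le n$. Let $\bar Q$ be the first measure outside phase $j$ that Algorithm 2.2 generates from $Q$. Then $D(\bar Q,O')\le U_{j+1,i}$ for some $O'$ with $\#O'\le n$.*

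**Proof:** Write $B=B_{j,i}$. By (4),
$$L_jM(Q)\le3\gamma C^{j-1}(m(Q)-n)\le6\gamma U_{j,i}<2\gamma B=\eta B_{j,i+1}.$$
Since $M$ decreases, the index chosen in Step 2 is at most $i$ throughout the phase.

By Lemma 2.3, $Q$ is $(n,B)$-feasible. Suppose the current measure is $(n,B)$-feasible and has index exactly $i$. Then Step 3 selects a completion together with a set of at most $n$ points. If the next measure is the end of this completion, the assertion holds. Otherwise the rest of the completion shows that the next measure is again $(n,B)$-feasible.

It remains to treat the case in which the algorithm reaches an $(n,B)$-feasible measure $Q'$ with $i(Q')<i$. Then $L_jM(Q')<\eta B$, so by (6) every completion of $Q'$ costs less than $\eta B$. Let $O'$ witness the feasibility of $Q'$. Lemma 2.1(b), applied to the witnessing completion, gives $D(Q',O')\le(1+\eta)B$. Applied to the completion actually produced by the algorithm, it gives $D(\bar Q,O')\le(1+2\eta)B$. □

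**Theorem 2.5 (error estimate)** *Let $\gamma\ge100$ and $a(\gamma):=\ln A/\ln(C/A)$, with the parameters (5). In every metric space, for every $P$ with $N$ scenarios and every $n<N$, Algorithm 2.2 satisfies*
$$T_n\le\frac{20\gamma^3}{\eta}\Big(\frac{8\gamma^2N}{\eta}\Big)^{a(\gamma)}D_n^{\min}(P).\tag{7}$$
*In particular, $T_n\le O(\gamma^3\ln\gamma)\,N^{a(\gamma)}D_n^{\min}(P)$, where*
$$a(\gamma)=\frac{\ln3}{\ln\gamma}\Big(1+O\Big(\frac{\ln\ln\gamma}{\ln\gamma}\Big)\Big).\tag{8}$$

**Proof:** Let $\Delta:=D_n^{\min}(P)>0$, and let $j_0$ be the least integer with $L_{j_0}>\Delta/N$. The steps made in phases $j<j_0$ cost at most $\Delta$ in total. Choose $i$ such that
$$2\Delta\le U_{j_0,i}<2\Gamma\Delta,$$
and write $U_j:=U_{j,i}$.

Consider the phases $j\ge j_0$ that contain one of $P_N,\dots,P_{n+1}$. If there are none, (7) is clear. Otherwise let $Q_j$ be the first measure in such a phase. Let $J$ be the first of these phases with
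$$M(Q_J)>3(m(Q_J)-n),\tag{9}$$
or the last one if (9) never holds.

For each of these phases $j\le J$ there is a set $O$ with $\#O\le n$ and $D(Q_j,O)\le U_j$. Indeed, for the first one an optimal set for $P$ gives $D(Q_j,O)\le2\Delta\le U_j$, by Lemma 2.1(b). For the later ones the claim follows inductively from Lemma 2.4, since $U_j$ increases with $j$. Thus (4) gives
$$(m(Q_j)-n)\,C^{j-1}\le2U_j\qquad(j\le J).\tag{10}$$

The steps made in such a phase before $P_n$ is reached therefore cost at most $(m(Q_j)-n)L_j\le2\gamma U_j$.

If (9) holds, Lemma 2.1(d) shows that all measures from $Q_J$ to $P_{n+1}$ have $\lambda<2L_J$. Since the steps are $\gamma$-greedy, those from $Q_J$ to $P_n$ cost at most $(m(Q_J)-n)\,2\gamma L_J\le4\gamma^2U_J$ in total. In either case, using $A>3$ and $\Delta\le U_J/2$, we get
$$T_n\le\Delta+2\gamma\sum_{j=j_0}^{J-1}U_j+4\gamma^2U_J\le5\gamma^2U_J\le10\gamma^2\Gamma A^{\ell}\Delta,\qquad \ell:=J-j_0 .$$

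To bound $\ell$, we use $C^{j_0-1}=L_{j_0}/\gamma$ and (10):
$$\frac{C^\ell\Delta}{\gamma N}<C^{J-1}\le2U_J<4\Gamma A^\ell\Delta .$$
Hence $(C/A)^\ell<4\gamma\Gamma N$, and so $A^\ell<(4\gamma\Gamma N)^{a(\gamma)}$. This proves (7).

Finally, $\ln A=\ln3+O(1/\ln\gamma)$ and $\ln(C/A)=\ln\gamma-O(\ln\ln\gamma)$. This gives (8) and shows that $(8\gamma^2/\eta)^{a(\gamma)}$ is bounded. □

## 3 Lower bounds on test trees

The results of this section apply to every sequence of $\gamma$-greedy steps, even one chosen with full knowledge of $P$ and $n$. We first describe the scenarios and their probabilities, and then supply two metrics.

Fix $\gamma\ge1$ and integers $k\ge6$, $K\ge1$ and $r\ge1$. Put
$$g:=\lfloor2\gamma\rfloor+1\le3\gamma,\qquad b:=(k-1)g,\qquad \theta:=\frac1k,\qquad \beta:=\frac1{kg}.$$
Then $\theta+b\beta=1$ and $b+1\le kg$. The scenarios are the words
$$x=(x_0;x_1,\dots,x_K),\qquad x_0\in\{1,\dots,r\},\quad x_1,\dots,x_K\in\{0,1,\dots,b\}.$$
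The *type* of $x$ is $\tau(x):=\{t\ge1:x_t\ne0\}$, and its *depth* is $|x|:=\#\tau(x)$. The measure $P$ is given by
$$p_x:=\theta^{K-|x|}\beta^{|x|}/r .$$
The letters are independent under $P$. Consequently, for $\rho>0$,
$$\sum_xp_x\rho^{|x|}=(\theta+(1-\theta)\rho)^K.\tag{11}$$

The $r$ words of depth zero are the *roots*. Their total probability is $\theta^K\le1/6$. Any other word $x$ has a *parent* $x^-$, obtained by replacing its last nonzero letter by $0$. Thus the scenarios are the nodes of $r$ trees; they are not paths, as they are in the trees of [8].

A type $\sigma$ *extends* $\tau$ if $\sigma$ arises from $\tau$ by adding one or more positions, all larger than $\max\tau$. Here $\max\emptyset:=0$. The type of each proper descendant of $x$ extends $\tau(x)$.

**Lemma 3.1** *Let $c$ be a metric on the scenarios. Suppose there are positive numbers $e_1,\dots,e_K$ such that*

(i) *for each non-root $x$ we have $c(x,x^-)\le e_{|x|}$, and $c(x,x^-)<c(x,y)$ for every $y\notin\{x,x^-\}$ whose type does not extend $\tau(x)$;*

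(ii) *$c(x,y)\ge e_{|x|+1}/2$ whenever $|x|<K$ and $y\ne x$.*

*Then every sequence of $\gamma$-greedy steps that reduces $P$ to $r$ scenarios preserves exactly the roots.*

**Proof:** We claim that, as long as a non-root is present, each step has the following form. It deletes a non-root $x$ such that no present scenario has a type extending $\tau(x)$, and it passes the probability to $x^-$.

Assume that all earlier steps had this form. Then the parent of every present non-root is present. Moreover, the initial probability of any scenario $y$ now sits at the first present member of the chain $y,y^-,y^{--},\dots$

Let $x$ be present, of type $\tau$ and depth $i$, and suppose that the type of some present scenario extends $\tau$. We show that $x$ cannot be deleted. Passing to ancestors, we find a present $y$ of type $\tau\cup\{t\}$ with $t>\max\tau$. Choose $y$ such that $t$ is maximal. Write $[x]_t$ for the set of words that agree with $x$ in positions $0,\dots,t$.

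Each member of $[x]_t\setminus\{x\}$ is equal to, or descends from, a child of $x$ of type $\tau\cup\{t'\}$ with $t'>t$. By maximality of $t$, these children are absent, and hence so are their descendants. Therefore
$$q_x\ge P([x]_t)=\theta^{t-i}\beta^i/r .$$
The probability at $y$ comes from $y$ and its descendants. Hence
$$q_y\le P([y]_t)=\theta^{t-i-1}\beta^{i+1}/r\le q_x/g .$$
Since $y^-$ is present, (i) and (ii) give $\nu_y\le e_{i+1}\le2\nu_x$. It follows that $z_x\ge gz_y/2>\gamma z_y$. So deleting $x$ is not $\gamma$-greedy.

Consequently, the type of the next deleted scenario is not extended by any present type. This scenario is not a root, because every nonempty type extends $\emptyset$. By (i), its parent is its unique nearest present neighbour. This proves the claim, and the lemma follows. □

Our first metric makes the loss per level approach the factor 3 of Lemma 2.3.

**Proposition 3.2 (maximum norm)** *Let $\gamma\ge1$, and let $k\ge6$ and $N\ge2$ be integers. There are a measure $P$ on $(\mathbb R^N,\|\cdot\|_\infty)$ with at most $N$ scenarios and a number $n<m(P)$ such that every sequence of $\gamma$-greedy steps satisfies*
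$$\frac{D(P,\operatorname{supp}P_n)}{D_n^{\min}(P)}\ge\frac1{15}N^{a},\qquad a:=\frac{\ln\big(3k/(k+6)\big)}{\ln(6k\gamma)}.\tag{12}$$

**Proof:** Let $K:=\lfloor\ln N/\ln(6k\gamma)\rfloor$. If $K=0$, the right-hand side of (12) is less than 1 and there is nothing to prove. Otherwise take $n=r=2^K$. The number of scenarios is $(2(b+1))^K\le(2kg)^K\le N$.

Put
$$\rho:=\tfrac13+\tfrac1k,\qquad u_i:=\tfrac12\rho^i,\qquad e_i:=u_{i-1}-u_i .$$
Since $\rho>1/3$, we have $e_i<2u_i$.

Form a graph on the scenarios and one auxiliary vertex $o_\sigma$ for each type $\sigma$. Join each non-root $x$ to $x^-$ by an edge of length $e_{|x|}$. Join each $x$ to $o_{\tau(x)}$ by an edge of length $u_{|x|}$. Let $c$ be the shortest-path distance between scenarios. The map $x\mapsto(c(x,y))_y$ embeds this metric isometrically into $(\mathbb R^N,\|\cdot\|_\infty)$.

To check the assumptions of Lemma 3.1, fix $x$ of type $\tau$ and depth $i$. Define a function $\varphi$ on the vertices as follows. If $\sigma$ equals or extends $\tau$, put $\varphi(o_\sigma):=0$, and put $\varphi(y):=u_{|y|}$ for all $y$ of type $\sigma$. On all other vertices put $\varphi:=u_i$. Along every edge, $\varphi$ changes either by zero or by the length of the edge.

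If the type of $y$ extends $\tau$, it follows that
$$c(x,y)\ge\varphi(x)-\varphi(y)\ge e_{i+1}.\tag{13}$$

Now let $y\ne x$ have a type that does not extend $\tau$. Then $\varphi(y)=\varphi(x)=u_i$. A path from $x$ to $y$ through a zero of $\varphi$ has length at least $2u_i$. Any other path must leave the subtree of $x$ through the edge from $x$ to $x^-$. Its length is then at least $e_i$, and is strictly larger unless $y=x^-$. Since $e_i<2u_i$, this proves (i). Together with (13) it also proves (ii), because $e_i$ and $2u_i$ both exceed $e_{i+1}$.

By Lemma 3.1, the support of $P_n$ consists of the roots. By (13), every non-root has distance at least $e_1\ge1/4$ from every root. Hence
$$D(P,\operatorname{supp}P_n)\ge\tfrac56\cdot\tfrac14>\tfrac15 .$$

On the other hand, there are exactly $n=2^K$ types. Preserve one scenario of each type. Two scenarios of the same type and of depth $i$ are at distance at most $2u_i=\rho^i$. So (11) yields
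$$D_n^{\min}(P)\le(\theta+(1-\theta)\rho)^K\le\Big(\frac{k+6}{3k}\Big)^K\le3N^{-a}.\qquad\square$$

For $k=\lceil\ln\gamma\rceil+6$ the exponent in (12) is $(\ln3-o(1))/\ln\gamma$. Thus the exponent (8) is asymptotically optimal. It cannot be improved by giving a $\gamma$-greedy method memory or knowledge of $n$.

Proposition 3.2 also holds with equally likely scenarios. Replace each $x$ by $g^{K-|x|}$ copies at a small mutual distance $\delta$, keeping all other distances. This gives $(2kg)^K\le N$ scenarios of equal probability. While two copies of a scenario are present we have $\lambda\le\delta$, whereas the cost of deleting a last copy is bounded below independently of $\delta$. For small $\delta$, every $\gamma$-greedy sequence therefore first merges all copies, and both estimates above remain valid.

The second result gives a smaller exponent, but for the Euclidean norm, in logarithmic dimension, and with $n=1$. We use the Johnson–Lindenstrauss lemma [9] in the following form. There is an absolute constant $C_0$ such that any set of at most $N$ points of a Euclidean space, $N\ge2$, can be mapped into a Euclidean space of dimension at most $C_0\ln N$ with all distances multiplied by factors in $[1,1.1]$.

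**Proposition 3.3 (Euclidean norm)** *Let $\gamma\ge1$ and $N\ge2$. There is a measure $P$ with at most $N$ scenarios in a Euclidean space of dimension at most $C_0\ln N$ such that every sequence of $\gamma$-greedy steps satisfies*
$$\frac{D(P,\operatorname{supp}P_1)}{D_1^{\min}(P)}\ge\frac16N^{\ln(7/6)/\ln(18\gamma)}.\tag{14}$$

**Proof:** Take $k=6$, $r=1$ and $K:=\lfloor\ln N/\ln(18\gamma)\rfloor$. Again we may assume $K\ge1$. There are $(b+1)^K\le N$ scenarios.

Put $w:=2/3$ and choose orthonormal vectors $\xi_x$, one for each scenario. Let $v_x:=\xi_x$ for the root, and otherwise
$$v_x:=w\,v_{x^-}+\sqrt{w^{|x|}(1-w)}\;\xi_x .$$
By induction $\|v_x\|^2=w^{|x|}$. Let $x\ne y$ have depths $i$ and $j$, and let their last common ancestor have depth $l$. Then $\langle v_x,v_y\rangle=w^{i+j-l}$, and so
$$\|v_x-v_y\|^2=w^i+w^j(1-2w^{i-l}).$$
We distinguish four cases.

- If $l=i$, then $y$ is a proper descendant of $x$, and the value is at least $w^i/3=w^{i+1}/2$.
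- If $y=x^-$, the value is $w^i/2$.
- If $l=i-1$ and $y\ne x^-$, then $j\ge i$, and the value is at least $2w^i/3$.
- If $l\le i-2$, the value is at least $w^i$.

Let $c$ be the distance after applying the Johnson–Lindenstrauss lemma. Since $1.1^2<4/3$, assumptions (i) and (ii) of Lemma 3.1 hold with $e_i:=1.1\sqrt{w^i/2}$. Hence $P_1$ is carried by the root, and
$$D(P,\operatorname{supp}P_1)\ge\tfrac56\sqrt{1/3}>0.48 .$$
By (11) and the inequality $\frac16+\frac56\sqrt w<\frac67$,
$$D_1^{\min}(P)\le\sum_{x,y}p_xp_y\,c(x,y)\le2.2\sum_xp_x\|v_x\|\le2.2\,(6/7)^K .$$
The ratio is at least $\frac15(7/6)^K\ge\frac16(7/6)^{K+1}$, which implies (14). □

## 4 The Best Memoryless Rule

A memoryless rule cannot tell an intermediate measure from an initial one, nor whether the present step is the last. If it is accurate, it must therefore be approximately greedy at every step. This links the two previous sections.

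**Theorem 4.1 (best possible ratio)** *The following statements hold as $N\to\infty$, with absolute constants in the $O$-terms.*

(a) *In every metric space there is a memoryless rule $\Phi$, depending on $N$, with*
$$R_N(\Phi)\le\exp\Big(2\sqrt{3\ln3\cdot\ln N}+O(\ln\ln N)\Big).$$

(b) *On $(\mathbb R^s,\|\cdot\|_\infty)$ with $s\ge N$, every memoryless rule satisfies*
$$R_N(\Phi)\ge\exp\Big(\sqrt{\ln3\cdot\ln N}-O(\ln\ln N)\Big).$$

(c) *On $(\mathbb R^s,\|\cdot\|_2)$ with $s\ge C_0\ln N$, every memoryless rule satisfies*
$$R_N(\Phi)\ge\tfrac1{108}\exp\Big(\sqrt{\ln(7/6)\cdot\ln N}\Big).$$

**Proof:** For (a), use Algorithm 2.2 with $\ln\gamma=\sqrt{(\ln3)(\ln N)/3}$. By Theorem 2.5, the logarithm of its ratio is at most
$$3\ln\gamma+\frac{\ln3\cdot\ln N}{\ln\gamma}+O(\ln\ln N),$$
which is the asserted bound.

For the lower bounds, suppose that $R_N(\Phi)\le\gamma$. Let $Q$ be any measure with $2\le m(Q)\le N$, and let $\Phi$ delete $x$ from $Q$. Taking $P=Q$ and $n=m(Q)-1$ in (3) gives $z_x\le\gamma\lambda(Q)$. Thus all steps of $\Phi$ on such measures are $\gamma$-greedy. For every $\gamma\ge1$, it follows that either $R_N(\Phi)>\gamma$, or $R_N(\Phi)$ is at least the bound in (12) or (14), respectively.

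For (b), take
$$u:=\sqrt{\ln3\cdot\ln N},\qquad \gamma:=e^u,\qquad k:=\lceil\ln N\rceil+5,\qquad v:=\ln(6k)>3 .$$
Since $\ln(3k/(k+6))\ge\ln3-6/k$, the exponent in (12) satisfies
$$a\ln N\ge\frac{u^2-6}{u+v}\ge u-v-2 .$$
As $v=O(\ln\ln N)$, both alternatives give (b).

For (c), take $u:=\sqrt{\ln(7/6)\cdot\ln N}$ and $\gamma:=e^u$. The bound in (14) equals $\frac16\exp\big(u^2/(u+\ln18)\big)$, which is at least $e^u/108$. □

A single rule attains the order $\exp(O(\sqrt{\ln N}))$ for all $N$. Put $N_\ell:=\lceil\exp(4^\ell)\rceil$. Use the rule of part (a) for $N_\ell$ whenever $N_{\ell-1}<m(Q)\le N_\ell$, taking $\gamma=100$ for the finitely many small sizes. Fix $n$. A stage that starts at $Q$ costs at most $S_\ell D_n^{\min}(Q)$ before $P_n$ is reached, where $\ln S_\ell=O(2^\ell)$. It multiplies $D_n^{\min}$ by at most $2(1+S_\ell)$. This follows from Lemma 2.1(b), after replacing each point of an optimal set by a nearest remaining scenario. The claim follows because $\sum2^\ell=O(\sqrt{\ln N})$ over the stages used.

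We can now answer the question posed in the introduction. Simultaneous backward reduction has ratio at most $2(1+\ln N)$ [2, 3]. In the spaces of Theorem 4.1(b) and (c), the ratio of every memoryless rule eventually exceeds each fixed power of $\ln N$. So the gain obtained in [8] by retaining the deleted scenarios cannot be recovered by any deletion criterion, look-ahead or tie-breaking that uses only the current measure. This is a worst-case statement for large $N$, and it does not predict the errors on particular instances of moderate size.

The lower bounds are invariant under translation and scaling. They therefore extend to the Fortet–Mourier type costs of [8] on these spaces, since such costs coincide with the norm distance near the reference point. The upper bound has been proved for metric costs only.

Finally, Theorem 4.1 concerns deterministic rules with optimal redistribution. The lower bound fails if both requirements are dropped. To see this, let $x$ be a cheapest scenario and $y$ a nearest neighbour. As in the local pivotal method of survey sampling [5], place their joint probability at $x$ with probability $q_x/(q_x+q_y)$, and at $y$ otherwise. The expected transport cost of this move is at most $2\lambda(Q)$, and $D(\cdot,O)$ is a martingale for every fixed $O$. Taking $O$ optimal in (1) and using (4), we obtain
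$$\mathbb E\,\hat\mu_c(P,P_n)\le\sum_{m=n+1}^N\frac{4D_n^{\min}(P)}{m-n}\le4(1+\ln N)\,D_n^{\min}(P).$$
We have not determined the best ratio when only one of the two requirements is dropped, nor the exact constant in front of $\sqrt{\ln N}$ in Theorem 4.1.
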